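\documentclass[conference,a4paper]{IEEEtran}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\usepackage[cmex10]{amsmath}
\usepackage{mathtools, amssymb}
\allowdisplaybreaks
\def\FF{{\mathbb F}}
\def\GG{{\mathbb G}}
\def\EE{{\mathbb E}}
\def\Lib{{\mathcal G}}
\def\Ent{{\mathsf H}}
\def\Inf{{\mathsf I}}
\def\ee{{\mathbf e}}
\def\Pe{P_{\mathrm e}}
\DeclareMathOperator\dist{dist}
\DeclareMathOperator\minor{det}
\DeclareMathOperator\GL{GL}

\usepackage[noadjust]{cite}
\usepackage{hyperref}

\begin{document}

\title{How Fast Can $m$ Matrices Polarize \\
All Channels over $\FF_{2^n}$?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Guruswami gave an upper bound on the number of dynamic kernels
needed to polarize binary symmetric-output channels. We ask how this
number depends on the size of the input alphabet. Consider polar codes
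over $\FF_q$, with $q$ a power of $2$, that draw their kernels from a
library of $m$ matrices of size $\ell\times\ell$, freeze whole symbols,
and decode by successive cancellation. We show that, for fixed $m$ and
$\ell$, the best library has worst-case scaling exponent
$\Theta((\log q)^{4/(m\ell(\ell-1))})$. In contrast, the library of all
invertible matrices has scaling exponent at most
$2+O(\ln\ln\ell/\ln\ell)$ for large $\ell$, uniformly in $q$. So at a
fixed large kernel size, all $q$-ary channels can be polarized almost
optimally fast, but doing so takes $\Omega(\log\log q)$ matrices.
\end{abstract}

\section{Introduction}

A polar code \cite{Ari09} is built from one operation. Let $q=2^n$ and
let $W$ be a discrete memoryless channel with a uniform input
$X\in\FF_q$ and an output $Y$. Take iid copies
$(X_1,Y_1),\dotsc,(X_\ell,Y_\ell)$ and a \emph{kernel}
$G\in\GL_\ell(\FF_q)$, and put
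\[ [U_1\,\dotsm\,U_\ell]\coloneqq[X_1\,\dotsm\,X_\ell]\cdot G^{-1}. \]
The $i$th \emph{child} $W_G^{(i)}$ has input $U_i$ and output
$(U_{<i},\mathbf Y)$, where $\mathbf Y\coloneqq(Y_1,\dotsc,Y_\ell)$.
Iterating $t$ times grows a tree of channels with $N=\ell^t$ leaves.
Each leaf either carries a message symbol or is frozen, and the receiver
decodes by successive cancellation (SC). If the rate is within
$N^{-1/\mu}$ of the symmetric capacity, $\mu$ is called a \emph{scaling
exponent}. No code does better than $\mu=2$ on a channel of positive
dispersion.

Over erasure channels, one large kernel brings $\mu$ close to $2$
\cite{PfU19,FHM21}. The proofs for general channels \cite{GRY22,WaD21}
let each node of the tree pick its own kernel, a technique known as
\emph{dynamic kernels} \cite{YeB15}. Every new kernel needs new
circuitry, so Wang and Guruswami \cite{WaG24} asked how many kernels
must be prepared. For binary memoryless symmetric (BMS) channels, they
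showed that $O(\ell^{3/\mu-1})$ are enough to approach
$\mu\in[2,3]$. They proved no lower bound, but they expected a small
exponent and a small number of kernels to be at odds when the channels
are not totally ordered.

Their count depends on $\ell$ and $\mu$ only, since the alphabet is
binary. We let the alphabet grow and ask whether a fixed number of
kernels can keep up. Mori and Tanaka \cite{MoT14} determined which
single kernels polarize all channels over $\FF_q$. For prime $q$,
Ar{\i}kan's kernel has a finite scaling exponent, with upper bounds that
depend on $q$ \cite{GuV15,GoB18}. In \cite{WaD21}, $q$ is fixed before
$\ell$ is chosen. None of these works says what one more kernel is
worth.

\begin{definition}[library]\label{def:library}
A \emph{library} is a set $\Lib\subseteq\GL_\ell(\FF_q)$. Let
$\mu(\Lib)$ be the infimum of all $\mu>0$ such that every $q$-ary
channel has a sequence of codes as above, with all kernels in $\Lib$,
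for which $N\to\infty$, the block error probability tends to $0$, and
the gap to the symmetric capacity is at most $N^{-1/\mu}$. The kernel at
each node, as well as the frozen set, may depend arbitrarily on the
channel and on $N$. Let $\mu^*(m,\ell,q)$ be the minimum of $\mu(\Lib)$
over $|\Lib|\leq m$.
\end{definition}

Our main theorem finds the order of growth of $\mu^*$.

\begin{theorem}[main]\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds. Let
$q=2^n$, $\ell\geq2$, $m\geq1$, and $r\coloneqq m\binom\ell2$. If
$n>2^r$, then
\[
  c\,n^{2/r}\ln\ell\;\leq\;\mu^*(m,\ell,q)
  \;\leq\;C\,r^2\ell^2\,n^{2/r}\ln\ell.
\]
The upper bound holds for all $n$ and comes from an explicit library.
\end{theorem}

The growth in $q$ is caused by the shortage of matrices and not by their
size, as our second theorem shows.

\begin{theorem}\label{thm:all}
There are absolute constants $\ell_0$ and $C$ such that, for all
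$\ell\geq\ell_0$ and all $q=2^n$,
\[ \mu(\GL_\ell(\FF_q))\leq2+C\,\frac{\ln\ln\ell}{\ln\ell}. \]
\end{theorem}

We note three consequences. First, the conflict expected in
\cite{WaG24} does occur over large alphabets. Fix a target $\mu>2$ and
a large enough $\ell$. The target can be met for every $q=2^n$, but only
by libraries with
\begin{equation}
  m\geq\frac{\log_2\log_2q}{\binom\ell2}.\label{ine:loglog}
\end{equation}
To our knowledge, this is the first lower bound on the number of dynamic
kernels. Second, every additional matrix changes the order of growth.
With one, two, and three $2\times2$ matrices, the best exponents are
$\Theta(n^2)$, $\Theta(n)$, and $\Theta(n^{2/3})$. Third,
Theorem~\ref{thm:main} can be solved for $m$. If $\ell$ is fixed,
$n\to\infty$, and the target satisfies
$(\ln n)^{\omega(1)}\leq\mu\leq n^{o(1)}$, then the least number of
matrices is
\begin{equation}
  m=\frac{4+o(1)}{\ell(\ell-1)}\cdot\frac{\ln\ln q}{\ln\mu}.
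  \label{equ:inverse}
\end{equation}
All of these statements concern the worst channel and the codes of
Definition~\ref{def:library}. They give no lower bound for BMS channels.

Section~\ref{sec:all} proves Theorem~\ref{thm:all}.
Sections \ref{sec:trap} and~\ref{sec:walk} prove the lower bound of
Theorem~\ref{thm:main} by building a slow channel out of the minors of
the library. Sections \ref{sec:move} and~\ref{sec:stamp} prove the upper
bound using the polynomial Freiman--Ruzsa theorem.

\section{Scaling Exponent 2 for All Alphabets at Once}\label{sec:all}

We first fix notation. Entropy $\Ent$ and mutual information $\Inf$ of
random variables are in bits. For a channel,
$H(W)\coloneqq\Ent(X\mid Y)/n$ and $I(W)\coloneqq1-H(W)$. Let
$W_0,W_1,\dotsc$ be the channels along a uniformly random path from the
root. By the chain rule, $H(W_t)$ is a martingale. Let $\Pe(W)$ be the
error probability of the best guess of $X$, so $\Pe(W)\leq nH(W)$.
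Frozen symbols are uniform and known to both parties. As usual, the
block error probability of SC lies between the maximum and the sum of
$\Pe$ over the unfrozen leaves.

The plan of this section is that of \cite{FHM21,GRY22,WaD21}: we find a
function of the channel that a random kernel contracts. The estimates
are of Gallager's \cite{Gal68} and Hayashi's \cite{Hay11} type. To keep
$q$ out of the constants, we use R\'enyi orders $1\pm O(1/\ln q)$.
Implied constants in this section are absolute.

Let $\iota\coloneqq-\log_qP(X\mid Y)\geq0$. Then $E\iota=H$ and
$Eq^\iota\leq q$, so $E2^\iota\leq2$ by Jensen's inequality. For
$0<s\leq1/3$, put $\theta\coloneqq s/\ln q<1/2$ and
\[
  R_s(W)\coloneqq Ee^{s\iota}-1,\qquad
  R_s^*(W)\coloneqq Ee^{s(1-\iota)}-1.
\]
Write $R\coloneqq R_{1/3}$. We have
\begin{gather}
  sH\leq R_s,\qquad R\leq\sqrt{2H},\qquad R^*_{1/3}\leq I,
  \label{ine:compare}\\
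  1+R_s\leq e^{sH+O(s^2)},\qquad 1+R_s^*\leq e^{sI+O(s^2)}.
  \label{ine:taylor}
\end{gather}
Here \eqref{ine:taylor} follows from Taylor's theorem and
$E2^\iota\leq2$. The first bound in \eqref{ine:compare} is clear. The
second is Cauchy--Schwarz applied to
$e^{\iota/3}-1\leq\sqrt\iota\,2^{\iota/2}$.

For the third, let $\bar E$ be the expectation under which inputs are
uniform and independent of outputs, and let $f$ be the density of the
true law with respect to that one. Since $\bar Ef=1$, Jensen's
inequality gives
\begin{equation}
  \bar Eg_1(f)\leq\bar Eg_2(f)
  \quad\text{if }g_1(1)=g_2(1)\text{ and }g_1''\leq g_2''
  \label{ine:second}
\end{equation}
on $(0,\max f]$, for $g_1,g_2$ continuous at $0$. Now
$R_s^*=\bar E[f^{1+\theta}-f]$ and $I\ln q=\bar E[f\ln f]$. As
$f\leq q$, we have $(f^{1+\theta})''\leq\theta(1+\theta)e^s/f$. So
$R_s^*\leq(1+\theta)se^sI\leq I$.

\begin{lemma}\label{lem:hash}
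Let $\EE$ average over a uniform $\GG\in\GL_\ell(\FF_q)$. Then
\begin{align*}
  \EE R_s(W_\GG^{(i)})
  &\leq e^{-s(i-1)}\bigl((1+R_s(W))^\ell-1\bigr),\\
  s\,\EE I(W_\GG^{(i)})
  &\leq2e^{-s(\ell-i)}\bigl((1+R_s^*(W))^\ell-1\bigr).
\end{align*}
\end{lemma}

\begin{IEEEproof}
Let $p$ and $p_k$ be the posterior probabilities, given $\mathbf Y$, of
the actual values of $(X_1,\dotsc,X_\ell)$ and of $U_{\leq k}$. Two
distinct inputs give the same $U_{\leq k}$ with probability
$\pi_k\coloneqq(q^{\ell-k}-1)/(q^\ell-1)\leq q^{-k}$. So
$\EE p_k=p+(1-p)\pi_k$. We also use that, for $0<\epsilon\leq1$ and
$x>0$,
\begin{equation}
  \epsilon\,(1+\epsilon(x-1))^{\theta-1}\leq\epsilon^\theta x^{\theta-1},
  \label{ine:shrink}
\end{equation}
which holds because $1+\epsilon(x-1)\geq\epsilon x$.

We have
$1+R_s(W_\GG^{(i)})=E(p_{i-1}/p_i)^\theta\leq E(p_{i-1}/p)^\theta$. By
concavity, its average is at most $E(1+\epsilon(x-1))^\theta$, where
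$x=1/p\geq1$ and $\epsilon=q^{1-i}$. Integrating \eqref{ine:shrink}
from $1$ to $x$ bounds this by $1+\epsilon^\theta(Ex^\theta-1)$. As
$Ex^\theta=(1+R_s(W))^\ell$, the first claim follows.

Next, by the chain rule,
\[
  sI(W_\GG^{(i)})\leq s\sum_{k\leq i}I(W_\GG^{(k)})
  =\theta E\ln(q^ip_i)\leq E(q^ip_i)^\theta-1.
\]
Here $\EE q^ip_i=1+\epsilon(f-1)$, where $f=q^\ell p$ is the density for
$\ell$ copies and $\epsilon=q^{i-\ell}(1-\pi_i)\leq q^{i-\ell}$. So the
average of the right side is at most $\bar Eg(f)$, where
$g(f)\coloneqq f\cdot(1+\epsilon(f-1))^\theta-f$. Dropping a negative
term and using \eqref{ine:shrink}, we get
$g''\leq2\theta\epsilon^\theta f^{\theta-1}
\leq2\epsilon^\theta(f^{1+\theta}-f)''$. By \eqref{ine:second},
$\bar Eg(f)\leq2\epsilon^\theta(Ef^\theta-1)$, and
$Ef^\theta=(1+R_s^*(W))^\ell$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:all}]
Let $\ell\geq8$, $\beta\coloneqq1/\ln\ell$, and
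$h\coloneqq\min(R,I)^\beta$. Note that $\ell^\beta=e$, and that
$\max(R,I)\geq1/4$ because $3R+I\geq1$. We claim that
\begin{equation}
  \EE\sum_{i=1}^\ell h(W_\GG^{(i)})\leq O(\sqrt\ell/\beta)\,h(W).
  \label{ine:eigen}
\end{equation}
In each case below we use Jensen's inequality to move $\EE$ inside a
power.

If $R(W)\leq1/\ell$, then $h(W)=R(W)^\beta$, and Lemma~\ref{lem:hash}
gives $\EE R(W_\GG^{(i)})\leq2\ell e^{-(i-1)/3}R(W)$. If
$I(W)\leq1/\ell$, then $h(W)=I(W)^\beta$, and the lemma and
\eqref{ine:compare} give
$\EE I(W_\GG^{(i)})\leq12\ell e^{-(\ell-i)/3}I(W)$. In both cases a
geometric series bounds the left side of \eqref{ine:eigen} by
$O(1/\beta)h(W)$.

Otherwise $h(W)\geq1/e$. With $s=1/(3\sqrt\ell)$, the lemma and
\eqref{ine:taylor} give
\begin{align*}
  \EE H(W_\GG^{(i)})&\leq O(\sqrt\ell)\,e^{-s(i-\ell H(W))},\\
  \EE I(W_\GG^{(i)})&\leq O(\sqrt\ell)\,e^{-s(\ell H(W)-i)}.
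\end{align*}
Since $h\leq(2\min(H,I))^{\beta/2}$, the $i$th term of
\eqref{ine:eigen} is $O(e^{-s\beta|i-\ell H(W)|/2})$. These terms sum
to $O(1/(s\beta))$, which proves \eqref{ine:eigen}.

At each node, pick a kernel that is no worse than average. Then
$Eh(W_t)\leq\lambda^t$ with $\lambda=O(\ell^{-1/2}\ln\ell)$. By Markov's
inequality, at most a fraction $N^{2\beta}\lambda^t=(e^2\lambda)^t$ of
the leaves have $\min(R,I)\geq N^{-2}$. Unfreeze the leaves with
$R<N^{-2}$. The block error probability is at most $3n/N$. Since
$I(W)=EI(W_t)$, the gap to capacity is at most
$(e^2\lambda)^t+N^{-2}$. Hence
$1/\mu\geq1/2-O(\ln\ln\ell/\ln\ell)$.
\end{IEEEproof}

\section{Trapping a Subspace Between Minors}\label{sec:trap}

From now on, \emph{subspace} means an $\FF_2$-subspace of $\FF_q$. The
product $ST$ of two subspaces is the span of the products of their
elements, so $\dim ST\leq\dim S\cdot\dim T$.

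Write $W_S$ for any channel whose posterior is always uniform on a coset
of $S$, for instance $x\mapsto x+S$. Such channels and their mixtures
are familiar test cases \cite{NaT16,DGG22}. We have $H(W_S)=\dim S/n$,
and $\Pe(W_S)\geq1/2$ unless $S=0$.

Fix a kernel $G$, and let $A_1,\dotsc,A_\ell$ be the columns of
$A\coloneqq G^{-1}$. Given $\mathbf Y$, the inputs of $\ell$ copies of
$W_S$ are uniform on a coset of $S\times\dotsb\times S$. Conditioning
further on $U_{<i}$ shows that the $i$th child of $W_S$ is
$W_{S^{(i)}}$, where
\[
  S^{(i)}\coloneqq\{zA_i: z_1,\dotsc,z_\ell\in S,\
  zA_k=0\text{ for }k<i\}.
\]

The case $\ell=2$ shows what can go wrong. If $U_1=X_1+\gamma X_2$ and
$U_2=X_2$, the children are $S+\gamma S$ and $S\cap\gamma^{-1}S$. Let
$\gamma$ generate the field and let $S$ be spanned by consecutive powers
of $\gamma$. Then one child gains a power and the other loses one. The
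dimension performs a simple random walk, which takes about $n^2$ steps
to polarize.

For larger kernels, and for entries with unknown algebraic relations, we
cannot follow the subspaces exactly. We bound them from both sides
instead. For $J\subseteq\{1,\dotsc,\ell\}$, let $\minor_J$ be the minor
of $A$ on the rows $J$ and the first $|J|$ columns. Put
\[ M_j\coloneqq\operatorname{span}_{\FF_2}\{\minor_J:|J|=j\}. \]
Every $M_j$ is nonzero since $A$ is invertible. Also $M_0=\FF_2$ and
$M_\ell=(\det A)\FF_2$.

\begin{lemma}\label{lem:cramer}
Let $S$ and $T$ be subspaces and $1\leq i\leq\ell$.
\begin{itemize}
  \item[(a)] If $M_{i-1}T\subseteq S$, then $M_iT\subseteq S^{(i)}$.
  \item[(b)] $M_{i-1}S^{(i)}\subseteq M_iS$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
There are no signs to track in characteristic $2$.

(a) Let $|J|=i$ and $x\in T$. Put $z_j=x\minor_{J\setminus\{j\}}\in S$
for $j\in J$, and $z_j=0$ otherwise. By Laplace expansion, $zA_k$ is $x$
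times the determinant on the rows $J$ and the columns $1,\dotsc,i-1,k$.
This is $0$ for $k<i$ and $x\minor_J$ for $k=i$.

(b) Let $z$ be as in the definition of $S^{(i)}$ and let $|J|=i-1$.
Append the row $zA$ to the rows $J$ of $A$, keep the first $i$ columns,
and take the determinant. The appended row is $(0,\dotsc,0,zA_i)$, so
the result is $(zA_i)\minor_J$. By linearity in that row, it is also
$\sum_{j\notin J}z_j\minor_{J\cup\{j\}}$, which lies in $M_iS$.
\end{IEEEproof}

\begin{lemma}\label{lem:weyl}
$\dim(M_1^dM_2^d\dotsm M_{\ell-1}^d)\leq(d+1)^{\binom\ell2}$ for every
integer $d\geq1$.
\end{lemma}

\begin{IEEEproof}
We use the straightening law \cite[Sec.~8.1]{Ful97}. Let $\nu$ be a
partition with column lengths $j_1,j_2,\dotsc$. For a matrix of
indeterminates, every product $\minor_{J_1}\minor_{J_2}\dotsm$ with
$|J_k|=j_k$ is an integer combination of those in which the $J_k$ are
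the columns of a semistandard tableau of shape $\nu$. By Weyl's formula,
the number of such tableaux with entries at most $\ell$ is
\[ \prod_{1\leq i<j\leq\ell}\frac{\nu_i-\nu_j+j-i}{j-i}. \]
Take $\nu_i=d(\ell-i)$, which has $d$ columns of each length
$1,\dotsc,\ell-1$. Every factor is then $d+1$. The identities have
integer coefficients, so they remain true for $A$.
\end{IEEEproof}

Now let $\Lib$ be a library of at most $m$ kernels, and let
$r=m\binom\ell2$ and $n>2^r$. Let $d$ be the largest integer with
$(d+1)^r<n$. Then $d\geq1$ and $3d\geq d+2\geq n^{1/r}$.

Each $G\in\Lib$ has its own spaces $M_{G,j}$. The \emph{box} is the set
of integer arrays $a=(a_{G,j})$, indexed by $G\in\Lib$ and
$1\leq j<\ell$, with entries in $[0,d]$. Put
$M^a\coloneqq\prod_{G,j}M_{G,j}^{a_{G,j}}$, where a zeroth power is
$\FF_2$. Let $\mathbf d$ be the array whose entries all equal $d$. By
Lemma~\ref{lem:weyl},
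\[ \dim M^{\mathbf d}\leq(d+1)^r<n. \]

\begin{definition}[trapped]
A subspace $S$ is \emph{trapped at} a point $a$ of the box if, for some
nonzero $\gamma\in\FF_q$,
\[
  \gamma M^a\subseteq S\qquad\text{and}\qquad
  M^{\mathbf d-a}S\subseteq\gamma M^{\mathbf d}.
\]
\end{definition}

For example, $M^a$ is trapped at $a$. A trapped subspace is not
polarized: the first inclusion gives $S\neq0$, and the second gives
$\dim S<n$.

Let $\ee_{G,j}$ be the unit arrays, with
$\ee_{G,0}=\ee_{G,\ell}\coloneqq0$.

\begin{lemma}\label{lem:trap}
Suppose that $S$ is trapped at $a$ and that
$a'\coloneqq a-\ee_{G,i-1}+\ee_{G,i}$ is in the box. Then the $i$th
child of $S$ under $G$ is trapped at $a'$.
\end{lemma}

\begin{IEEEproof}
Let $\gamma'=\gamma$ if $i<\ell$, and $\gamma'=\gamma\det A$ if
$i=\ell$. Since $a'$ is in the box, the arrays $a-\ee_{G,i-1}$ and
$b\coloneqq\mathbf d-a-\ee_{G,i}$ are nonnegative.
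Lemma~\ref{lem:cramer}(a) with $T=\gamma M^{a-\ee_{G,i-1}}$ gives
$\gamma'M^{a'}\subseteq S^{(i)}$. Lemma~\ref{lem:cramer}(b) gives
\[
  M^{\mathbf d-a'}S^{(i)}=M^bM_{G,i-1}S^{(i)}\subseteq M^bM_{G,i}S.
\]
The last space equals $(\gamma'/\gamma)M^{\mathbf d-a}S$, which is
contained in $\gamma'M^{\mathbf d}$.
\end{IEEEproof}

\section{Keeping a Random Walk in the Box}\label{sec:walk}

By Lemma~\ref{lem:trap}, a trapped channel cannot polarize before $a$
leaves the box. Consider first the coordinates that belong to one
kernel. They perform a walk on $\{0,\dotsc,d\}^{\ell-1}$ whose step is
$\ee_i-\ee_{i-1}$ for a uniform $i\in\{1,\dotsc,\ell\}$. Let $Q$ be the
transition matrix of this walk, killed on exit, and let $\rho$ be the
spectral radius of $Q$.

\begin{lemma}\label{lem:rho}
We have $\rho\geq1/(2e)$ and $\ln(1/\rho)=O(1/d^2)$, uniformly in
$\ell$.
\end{lemma}

\begin{IEEEproof}
Start at $(0,1,0,1,\dotsc)$. Take all steps with odd $i$ in any order,
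and then all steps with even $i$ in any order. This stays in
$\{0,1\}^{\ell-1}$ and returns to the start. Hence
\[
  \rho^\ell\geq
  \frac{\lceil\ell/2\rceil!\,\lfloor\ell/2\rfloor!}{\ell^\ell}
  \geq\frac{\ell!}{(2\ell)^\ell}\geq(2e)^{-\ell}.
\]
As $\ln(1/\rho)\leq(1-\rho)/\rho$, it remains to show that
$1-\rho=O(1/d^2)$ when $d\geq4$.

Put $w\coloneqq\lfloor d/2\rfloor$, $\omega\coloneqq\pi/w\leq\pi/2$, and
\[
  \xi\coloneqq\ln\frac\omega{\sin\omega},\qquad
  \kappa\coloneqq1+\xi-\omega\cot\omega=O(\omega^2).
\]
Let $\Pi$ be a Poisson process of rate $1$ and let
$x(\tau)\coloneqq w/2+\Pi(\tau)-\tau$. For every complex $z$, the
process $\exp(zx(\tau)-\tau(e^z-1-z))$ is a martingale. For
$z=\xi+\omega\sqrt{-1}$ we have $e^z-1-z=-\kappa$. Taking imaginary
parts,
\[ e^{\kappa\tau+\xi x(\tau)}\sin(\omega x(\tau)) \]
is a martingale. When $x$ first leaves $(0,w)$, it lands in
$\{0\}\cup[w,w+1)$, where the sine is nonpositive. By optional stopping,
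$x$ stays in $(0,w)$ up to time $\tau$ with probability at least
$e^{-\xi w/2-\kappa\tau}$.

Now run the walk in continuous time from $(w,\dotsc,w)$, taking step $i$
at the jumps of an independent copy $\Pi_i$ of $\Pi$. Its $j$th
coordinate is $w+x_j-x_{j+1}$, so it survives as long as all $x_i$ stay
in $(0,w)$. This has probability at least
$e^{-\ell\xi w/2-\ell\kappa\tau}$. On the other hand, the survival
probability is a row sum of $e^{-\ell\tau}\exp(\ell\tau Q)$, which is at
most $e^{-\ell(1-\rho)\tau+o(\tau)}$. Letting $\tau\to\infty$ gives
$1-\rho\leq\kappa$.
\end{IEEEproof}

The code designer chooses which kernel's coordinates move next, and may
do so adaptively. This does not help. By Perron--Frobenius, there is a
vector $v\geq0$ with $Qv=\rho v$ and $\max v=1$. Put
$V(a)\coloneqq\prod_Gv(a_{G,1},\dotsc,a_{G,\ell-1})$, and set $V$ to $0$
once the walk has left the box. Whichever kernel is used, one step
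multiplies the conditional expectation of $V$ by exactly $\rho$. Start
at a point $a$ with $V(a)=1$. Since $V\leq1$, the walk survives $t$
steps with probability at least $\rho^t$.

Let $W\coloneqq W_S$ with $S=M^a$. For every assignment of kernels, at
least a fraction $\rho^t$ of the leaves are then trapped, and each of
them has $I\geq1/n$. A code with block error probability below $1/2$ can
unfreeze only leaves whose subspace is $0$, and these have $I=1$. So
$I(W)=EI(W_t)\geq\text{rate}+\rho^t/n$. We have proved the following.

\begin{theorem}\label{thm:lower}
Let $|\Lib|\leq m$ and $n>2^r$. There is a channel on which every code
of length $\ell^t$ with kernels in $\Lib$ and SC block error probability
below $1/2$ has gap to capacity at least $\rho^t/n$. Consequently,
\[
  \mu(\Lib)\geq\frac{\ln\ell}{\ln(1/\rho)}
  \geq\max\Bigl(\frac{\ln\ell}{\ln(2e)},\ c\,n^{2/r}\ln\ell\Bigr).
\]
\end{theorem}

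In particular, if $\mu(\Lib)\leq\mu$ and $\ell>(2e)^\mu$, then
$n\leq2^r$, which is \eqref{ine:loglog}. The theorem also applies to
small fields. For $m=1$ and $\ell=2$, we have $d=n-2$ and
$\rho=\cos(\pi/n)$. So every single $2\times2$ kernel over $\FF_{256}$
has worst-case scaling exponent above $8.7$.

\section{Moving Every Channel by a Multiplier}\label{sec:move}

The slow channels above come from subspaces that the entries of the
library barely move. For the upper bound, we need multipliers that move
every unpolarized channel. We begin with subspaces. Fix a primitive
element $\zeta$ of $\FF_q$, and recall the subspace metric
\[ \Delta(S,T)\coloneqq2\dim(S+T)-\dim S-\dim T. \]

The orbit localization lemma of Abbe, Sandon, Shashkov, and Viazovska
\cite[Lemma~3.2]{ASSV} shows that a subspace close to its whole orbit
under a group is close to an invariant subspace. The group generated by
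$\zeta$ has $2^n-1$ elements, and we can afford only $O(n)$ of them. The
next lemma gets by with that many. Its proof uses Topkis's method
\cite{Top78} of comparing minimizers of submodular functions.

\begin{lemma}\label{lem:median}
If $\Delta(S,\zeta^jS)\leq D$ for all $0\leq j<4n$, then
$\min(\dim S,\,n-\dim S)\leq4D$.
\end{lemma}

\begin{IEEEproof}
For integers $k\geq0$ and subspaces $T$, put
\[
  \phi_k(T)\coloneqq\sum_{j=0}^{4n-1}\Delta(T,\zeta^jS)-2k\dim T.
\]
Since $\dim T$ is modular and $\dim(T+\zeta^jS)$ is submodular in $T$,
we have $\phi_k(B+T)+\phi_k(B\cap T)\leq\phi_k(B)+\phi_k(T)$. Let $T_k$
be a minimizer of $\phi_k$ of the largest dimension.

Suppose that $B$ minimizes a function $\psi$ for which $\psi-\phi_{k+1}$
is nondecreasing under inclusion. With $T=T_{k+1}$,
\begin{align*}
  \phi_{k+1}(B+T)-\phi_{k+1}(T)
  &\leq\phi_{k+1}(B)-\phi_{k+1}(B\cap T)\\
  &\leq\psi(B)-\psi(B\cap T)\leq0.
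\end{align*}
So $B+T_{k+1}$ also minimizes $\phi_{k+1}$, which forces
$B\subseteq T_{k+1}$.

Taking $\psi=\phi_k$ gives $T_k\subseteq T_{k+1}$. Next take
$\psi(T)=\phi_k(\zeta^{-1}T)$, which $\zeta T_k$ minimizes. The
difference
\[
  \psi(T)-\phi_{k+1}(T)=2\dim T+\Delta(T,\zeta^{4n}S)-\Delta(T,S)
\]
is nondecreasing, because adding one dimension to $T$ changes each
distance by at most $1$. Hence $\zeta T_k\subseteq T_{k+1}$ as well.

The chain $T_0\subseteq\dotsb\subseteq T_{n+1}$ has $T_k=T_{k+1}$ for
some $k\leq n$. This $T_k$ is invariant under $\zeta$, so it is $0$ or
$\FF_q$. From $\phi_k(T_k)\leq\phi_k(S)$ and the triangle inequality,
\[ 4n(\Delta(T_k,S)-D)\leq4nD+2n\,\Delta(T_k,S). \]
Thus $\Delta(T_k,S)\leq4D$, as claimed.
\end{IEEEproof}

To pass to general channels, take channels $W$ and $W'$ with independent
input--output pairs $(X,Y)$ and $(X',Y')$, and put
\begin{multline*}
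  \dist(W,W')\coloneqq\Ent(X+X'\mid Y,Y')\\
  -\tfrac12\Ent(X\mid Y)-\tfrac12\Ent(X'\mid Y').
\end{multline*}
This is the entropic Ruzsa distance between the two posteriors, averaged
over the outputs. It is therefore symmetric, obeys the triangle
inequality, and is at least $\frac n2|H(W)-H(W')|$ \cite{GGMT}. Also
$\dist(W_S,W_T)=\Delta(S,T)/2$.

We quote the polynomial Freiman--Ruzsa theorem of Gowers, Green,
Manners, and Tao \cite[Theorem~1.8]{GGMT} in its conditional form. That
form was derived in \cite{ASSV}, where it is combined with orbit
localization to polarize Reed--Muller codes. Our use of it follows the
same pattern.

\begin{lemma}[{\cite[Corollary~5.5]{ASSV}}]\label{lem:pfr}
For any channels $W$ and $W'$ with inputs in $\FF_2^n$, there is a
subspace $S$ with $\dist(W,W_S)\leq7\dist(W,W')$.
\end{lemma}

For $\gamma\neq0$, let $\gamma W$ be the channel with input $\gamma X$
and output $Y$. Scaling both arguments by $\gamma$ preserves $\dist$,
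and $\gamma W_S=W_{\gamma S}$. Put
\[
  \delta_j\coloneqq\dist(W,\zeta^jW)
  =\Ent(X_1+\zeta^jX_2\mid Y_1,Y_2)-nH(W).
\]
The triangle inequality gives $\delta_{j+k}\leq\delta_j+\delta_k$.

Let $\delta$ be the largest of $\delta_1,\dotsc,\delta_{4n-1}$.
Lemma~\ref{lem:pfr} with $W'=\zeta W$ provides an $S$ with
$\dist(W,W_S)\leq7\delta$, so $|nH(W)-\dim S|\leq14\delta$. Going from
$W_S$ to $\zeta^jW_S$ by way of $W$ and $\zeta^jW$ gives
$\Delta(S,\zeta^jS)\leq2(7+1+7)\delta$ for $j<4n$. By
Lemma~\ref{lem:median}, $\dim S$ is within $120\delta$ of $0$ or $n$.
This proves the following.

\begin{theorem}\label{thm:move}
For every channel $W$ over $\FF_{2^n}$, some $1\leq j<4n$ has
$\delta_j\geq n\min(H(W),I(W))/134$.
\end{theorem}

\section{Postage-Stamp Problem}\label{sec:stamp}

Theorem~\ref{thm:move} uses about $4n$ multipliers, while $m$
unitriangular matrices have room for only $r$. Since $\delta_j$ is
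subadditive, it is enough to write every exponent as a short sum of a
few fixed ones.

Let $\mathcal E$ be a set of at most $r$ positive integers, the
\emph{stamps}, such that every $1\leq j<4n$ is a sum of at most $L$
stamps, with repetition allowed. Take $m$ lower triangular matrices $A$
with ones on the diagonal. Fill the $r$ positions below their diagonals
with nonzero elements that include $\zeta^\sigma$ for every
$\sigma\in\mathcal E$. Let $\Lib$ consist of the kernels $G=A^{-1}$.

\begin{lemma}\label{lem:contract}
Let $g(x)\coloneqq\sqrt{x(1-x)}$, $\eta\coloneqq1/(134L)$, and
$\lambda\coloneqq1-\eta^2/(12\ell^2)$. For every $W$, some $G\in\Lib$
has
\[ \frac1\ell\sum_{k=1}^\ell g(H(W_G^{(k)}))\leq\lambda\,g(H(W)). \]
\end{lemma}

\begin{IEEEproof}
Let $x\coloneqq H(W)$. We may assume $0<x<1$. By
Theorem~\ref{thm:move} and subadditivity, some stamp has
$\delta_\sigma\geq n\eta x(1-x)$. Pick an $A$ that has $\zeta^\sigma$ in
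some row $j$ and column $i<j$, and let $x_k\coloneqq H(W_G^{(k)})$.

Given $X_{>i}$, the tuples $U_{\leq i}$ and $X_{\leq i}$ determine each
other, and so do $U_i$ and $X_i$. Therefore
\begin{align*}
  n\sum_{k\leq i}(x_k-x)
  &=\Inf(U_{\leq i};X_{>i}\mid\mathbf Y)
  \geq\Inf(U_i;X_{>i}\mid\mathbf Y)\\
  &=\Ent(U_i\mid\mathbf Y)-nx\geq\delta_\sigma.
\end{align*}
The last step conditions on all inputs other than $X_i$ and $X_j$. So
the mean of $x_1,\dotsc,x_i$ is at least $x+ux(1-x)$, where
$u\coloneqq\eta/i\leq1$.

The gap between $g$ and its tangent at $x$ is
\begin{align*}
  B(y)&\coloneqq g(x)+g'(x)(y-x)-g(y)\\
  &=\frac{(\sqrt{y(1-x)}-\sqrt{x(1-y)})^2}{2g(x)}.
\end{align*}
It is nonnegative and convex, and it increases for $y\geq x$. At
$y=x+ux(1-x)$ it equals
\[
  \frac{g(x)}2\Bigl(\sqrt{1+u(1-x)}-\sqrt{1-ux}\Bigr)^2
  \geq\frac{u^2g(x)}{12}.
\]
By Jensen's inequality, $\sum_{k\leq i}B(x_k)\geq\eta^2g(x)/(12i)$.
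Since $\sum_{k\leq\ell}x_k=\ell x$, we have
$\sum_{k\leq\ell}g(x_k)=\ell g(x)-\sum_{k\leq\ell}B(x_k)$. The lemma
follows from $i\leq\ell$.
\end{IEEEproof}

We turn this into codes by the two-stage argument of
\cite{GuX15,GuV15}, taking care that $q$ does not enter the exponent.

\begin{theorem}\label{thm:upper}
The library above has $\mu(\Lib)=O(L^2\ell^2\ln\ell)$, with an absolute
implied constant.
\end{theorem}

\begin{IEEEproof}
Let $Z(W)\coloneqq\max_{x\neq x'}\sum_y\sqrt{W(y|x)W(y|x')}$. The union
bound gives $\Pe\leq qZ$. Each sum in the definition equals
$qE\sqrt{P(x|Y)P(x'|Y)}$, so $Z\leq q\sqrt{\Pe}\leq q\sqrt{nH}$.
Expanding $W_G^{(i)}$ and using the subadditivity of the square root
gives the standard bound (cf.\ \cite{MoT14})
\[ Z(W_G^{(i)})\leq q^{\ell-i}Z(W)^{D_i}, \]
where $D_i\geq1$ is the Hamming distance from row $i$ of $G$ to the span
of the later rows. Our kernels have $G_{\ell,\ell}=1$ and
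$G_{\ell,\ell-1}=A_{\ell,\ell-1}\neq0$, so $D_\ell\geq2$. Thus a step
lowers $\ln(1/Z)$ by at most $\ell\ln q$, and a step to the last child
at least doubles it.

Grow a tree of depth $2t$ with the kernels of
Lemma~\ref{lem:contract}, and let $\epsilon\coloneqq\lambda^t$. Call a
path \emph{good} if
\begin{itemize}
  \item[(i)] $H(W_\tau)\leq\sqrt\epsilon$ for all $t\leq\tau\leq2t$, and
  \item[(ii)] at least $t/(2\ell)$ of its last $t$ steps go to the last
  child.
\end{itemize}
We have $Eg(H(W_t))\leq\epsilon$. By Markov's inequality,
$\epsilon<H(W_t)<1-\epsilon$ has probability $O(\sqrt\epsilon)$. As
$EI(W_t)=I(W)$, the event $H(W_t)\leq\epsilon$ has probability at least
$I(W)-O(\sqrt\epsilon)$. Given this event, (i) fails with probability at
most $\sqrt\epsilon$ by Doob's maximal inequality. By Chernoff's bound,
(ii) fails with probability at most $e^{-t/(8\ell)}\leq\sqrt\epsilon$.
So unfreezing the ends of the good paths gives rate at least
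$I(W)-O(\lambda^{t/2})$.

For large $t$, (i) implies $\ln(1/Z(W_\tau))\geq c't$ for
$t\leq\tau\leq2t$, where $c'\coloneqq\ln(1/\lambda)/5$. Each step in
(ii) therefore adds at least $c't$ to $\ln(1/Z)$. So a good path ends
with
\[ \ln\frac1{Z(W_{2t})}\geq\frac{c't^2}{2\ell}-t\ell\ln q. \]
The quadratic term dominates as $t\to\infty$, and the sum of $\Pe$ over
at most $\ell^{2t}$ leaves tends to $0$. With $N=\ell^{2t}$, we conclude
that $\mu(\Lib)\leq4\ln\ell/\ln(1/\lambda)=O(L^2\ell^2\ln\ell)$.
\end{IEEEproof}

It remains to choose the stamps.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, let
$b\coloneqq\lceil(4n)^{1/r}\rceil$ and
$\mathcal E\coloneqq\{1,b,\dotsc,b^{r-1}\}$. Writing $j$ in base $b$
shows that $L=r(b-1)\leq4rn^{1/r}$ works. Now apply
Theorem~\ref{thm:upper}.
\end{IEEEproof}

To deduce \eqref{equ:inverse}, fix a small $\epsilon>0$ and choose $m$
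so that $r\sim(2\pm\epsilon)\ln n/\ln\mu$. This is possible because
$\ln n/\ln\mu\to\infty$. Then $2^r<n$ and $r=\mu^{o(1)}$, so both bounds
in Theorem~\ref{thm:main} are $\mu^{2/(2\pm\epsilon)+o(1)}$. The target
is met with the plus sign and missed with the minus sign.

Other stamps give a bounded exponent. Fix $L$, let
$b\coloneqq\lceil(4n)^{1/L}\rceil$, and take all $kb^j$ with
$1\leq k<b$ and $0\leq j<L$. Then at most $4Ln^{1/L}$ matrices give
$\mu=O(L^2\ell^2\ln\ell)$, which does not depend on $q$.

\section{Discussion: Geometry of a Library}

The number $r$ has a geometric meaning. Up to relabeling, the children
of a channel depend only on the flag spanned by the columns of $G^{-1}$.
Flags form a variety of dimension $\binom\ell2$, so a library is a point
on a variety of dimension $r$. The spaces $M^a$ are Schur modules
evaluated at that point, and Lemma~\ref{lem:trap} mirrors Pieri's rule:
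passing to the $i$th child adds a cell to row $i$ of a Young diagram.

Functions of degree $d$ on an $r$-dimensional variety span about $d^r$
dimensions. They cannot fill $\FF_{2^n}$ before $d$ reaches about
$n^{1/r}$, and a random walk needs about $d^2$ steps to go that far.
This accounts for $n^{2/r}$.

The upper bound says that this is the only obstruction, up to a factor
depending on $m$ and $\ell$. Lemma~\ref{lem:median} and our stamps show
that $r$ multipliers can move every subspace $S$ by at least
$\min(\dim S,n-\dim S)/(16rn^{1/r})$ in the metric $\Delta$. In other
words, they form a weak \emph{dimension expander} \cite{DvS11} made of
commuting maps.

\section{Conclusions}

Over $\FF_{2^n}$, with $m$ and $\ell$ fixed, the best library of $m$
kernels of size $\ell$ has worst-case scaling exponent
$\Theta(n^{2/r})$, where $r=m\binom\ell2$. The order of growth depends
only on the total number of free entries. For instance, one $3\times3$
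kernel is worth three $2\times2$ kernels.

The lower bound uses that kernels are $\FF_q$-linear and that symbols
are frozen as a whole. The channels $W_S$ are easy for codes that may
freeze part of a symbol, so the obstruction belongs to this construction
and not to the channels.

A gap remains when the target $\mu$ is a constant. At a fixed $\ell$,
$\Omega(\log\log q)$ matrices are necessary. In the other direction,
$O(\log\log q)$ matrices give $\mu=O((\log\log q)^2)$, and
$(\log q)^\epsilon$ matrices give $\mu=O_\epsilon(1)$. We do not know
whether $O(\log\log q)$ matrices can give a bounded exponent, or one
close to $2$.

\end{document}
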